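\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title[A threshold for the SQH method]{A Threshold for the Sequential Quadratic Hamiltonian Method in Fokker-Planck Control of Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parkinson and Roy proved that the sequential quadratic Hamiltonian method for Fokker-Planck control of a stochastic epidemic converges when a certain Lipschitz constant is at most $\rho<1$ times the weight of the $L^2$ control cost. We show how far this can be extended. We consider their model without births, with the noise cut off outside the unit square, and with smooth state costs. For fixed $\rho\in[\frac12,2]$, the worst-case number of iterations needed to bring the squared step below $\kappa$ has order $\log(1/\kappa)$ if $\rho<1$, order $\kappa^{-1/2}$ if $\rho=1$, and order $\kappa^{-1}$, up to a factor $\log^2(1/\kappa)$, if $\rho>1$. We give bounds which are uniform across this transition. For every $\rho>1$, we also construct an initial density and a terminal cost for which the iterates do not converge, even weakly, but accumulate along an entire closed curve of optimal controls. The examples rest on an exact realization of arbitrary smooth planar functions as partially minimized costs of the epidemic problem.
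\end{abstract}

\section{Introduction}

Optimal interventions for stochastic epidemic models must almost always be computed by iteration, so it matters when the iteration converges and how long it takes. Parkinson and Roy \cite{PR} recently formulated epidemic control as a control problem for a Fokker-Planck equation, which they solve by the sequential quadratic Hamiltonian (SQH) method. They prove that the iterates converge if $C_r<\beta_2$, where $\beta_2$ is the weight of the $L^2$ control cost and $C_r$ is a Lipschitz constant for the state-dependent part of the Hamiltonian \cite[Theorem 4.3]{PR}. Since $C_r$ grows with the cost that a policy-maker assigns to the disease, one would like to weaken this condition. In this manuscript, we show that it marks a real threshold for the method.

The SQH method was developed by Breitenbach and Borz\`i \cite{BB,Borzi}, and has recently been applied to feedback control of epidemics \cite{PR2} and to open quantum systems \cite{CB}. Without a smallness or convexity condition, the standard guarantees are that the cost decreases and that the squared steps are summable; see \cite[\S4]{CB}. For a fixed problem, these give a bound $O(1/\kappa)$ on the number of iterations before the squared step falls below $\kappa$. Under convexity, sublinear and geometric rates are known for related Hamiltonian iterations \cite{FL}. We are not aware of earlier lower bounds for the SQH method.

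Lower bounds for gradient methods on general functions have a long history. The count $1/\kappa$ is sharp for gradient descent on an unbounded line \cite{CGT}, and tight rates interpolating between the convex and nonconvex cases are known \cite{RGP}. Bounds for arbitrary first-order methods in low dimension appear in \cite{BM,HZ,Fixed}. Gradient descent can also spiral forever on a smooth ``Mexican hat'' \cite{PdM,AMA}. These results do not settle our question. The controls here lie in a fixed box, and the objective is not arbitrary: it is an expectation over one fixed noisy epidemic model. Moreover, an example near the threshold must be nearly convex on the whole box.

We study the model of \cite{PR} without births, with its transmission noise cut off outside the unit square, and with $C^4$ state costs. Let $\mathcal N(\rho,\kappa)$ be the worst-case iteration count over all initial densities and state costs with $C_r\le\rho\beta_2$. Under a mild restriction on the acceptance parameter of the method, theorem~\ref{thm:count} shows that, uniformly for $\frac12\le\rho\le2$ and small $\kappa$,
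\[
\begin{aligned}
&\mathcal N(\rho,\kappa)\asymp\frac{\log\big(1+(1-\rho)\kappa^{-1/2}\big)}{1-\rho} &&\text{if }\rho<1,\\
&\kappa^{-1/2}+\frac{\rho-1}{\kappa\log^2(1/\kappa)}\lesssim\mathcal N(\rho,\kappa)\lesssim\kappa^{-1/2}+\frac{\rho-1}{\kappa} &&\text{if }\rho\ge1.
\end{aligned}
\]
Thus the exponent of $1/\kappa$ jumps from $0$ to $\frac12$ to $1$ as $\rho$ crosses $1$. Theorem~\ref{thm:circle} shows that convergence of the iterates can fail for every $\rho>1$. When the noise is independent of the control, convergence persists at $\rho=1$, so it is guaranteed exactly for $\rho\le1$.

Our main tool is a realization result. For one fixed initial density, every smooth function of the total treatment and total vaccination efforts is \emph{exactly} the least cost given those two totals, for a suitable terminal cost. The planar functions that we insert adapt known ideas. One is a Mexican hat. Another is built on a discrete form of Whitney's arc of critical points \cite{W35,BS}, an idea used for subgradient methods in \cite{RZ}, by means of Whitney extension, used for gradient descent in \cite{Du}. The upper bounds follow the composite gradient argument of \cite{Nes}.

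In section~\ref{sec:model}, we fix the model and the algorithm. Section~\ref{sec:analysis} contains the realization result, and section~\ref{sec:upper} the upper bounds. In section~\ref{sec:results}, we prove the main theorems by means of three scenarios. Section~\ref{sec:conclusion} lists what remains open, and three lemmas are proven in the appendix.

\section{A controlled stochastic SIR model and the SQH method}\label{sec:model}

The control $u=(\alpha,\eta,v)$ represents non-pharmaceutical intervention, treatment and vaccination. It takes values in $R_U=[0,\alpha_{\max}]\times[0,\eta_{\max}]\times[0,v_{\max}]$, where the bounds are positive and $\alpha_{\max}\le1$. The state $X=(S,I)$ solves
\begin{equation}\label{eq:SIR}
\begin{aligned}
dS&=\big(-(1-\alpha)\beta SI-(v+\delta)S\big)dt+\sigma\,dW_1,\\
dI&=\big((1-\alpha)\beta SI-(\gamma+\eta+\delta)I\big)dt-\sigma\,dW_2,
\end{aligned}
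\qquad \sigma=\sigma_0(1-\alpha)^\nu\chi(S,I)SI,
\end{equation}
with independent Brownian motions and arbitrary constants $\beta,\gamma>0$ and $\delta,\sigma_0\ge0$. The choice $\nu=1$ gives the noise simulated in \cite{PR}, and $\nu=0$ gives noise independent of the control. We treat both. The cutoff $\chi\in C_c^\infty(\R^2)$ equals $1$ on $[0,1]^2$ and vanishes for $S+I\ge\frac52$. It makes $\Omega=\{S,I>0,\ S+I<3\}$ a bounded invariant domain, as assumed in \cite{PR}.

By \emph{data} we mean a probability density $f_0\in L^2(\Omega)$ for $X_0$, a terminal cost $K\in C^4(\overline\Omega)$, and a running cost $G\in C([0,T];C^4(\overline\Omega))$. Given $\beta_1,\beta_2>0$, we minimize
\[
J(u)=\int_0^T\ell(u)\,dt+\Phi(u),\qquad \ell(w)=\beta_1|w|_1+\frac{\beta_2}2|w|^2,\qquad
\Phi(u)=\mathbb E\Big[K(X_T)+\int_0^TG(X_t,t)\,dt\Big]
\]
over the set $\cU$ of measurable maps $[0,T]\to R_U$. We use the $L^2$ norm on $\cU$, and write $D$ for its diameter. The total variation constraint of \cite{PR} does not enter their algorithm, so we omit it; see remark~\ref{rem:final}.

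Since the noise is degenerate, we interpret the Fokker-Planck and adjoint equations probabilistically. Let $f_u(t)$ be the law of $X_t$, and let $L(w)$ be the generator of \eqref{eq:SIR} for the control value $w$. Let $p_u(x,t)$ be the expected state cost from time $t$ onward given $X_t=x$, so that $-p_u$ is the adjoint state of \cite{PR}. The Hamiltonian is
\[
H_u(t,w)=\ell(w)-R_u(t,w),\qquad R_u(t,w)=-\ip{f_u(t)}{L(w)p_u(t)}.
\]
We set $r(u)(t)=\nabla_wR_u(t,u(t))$, and let $C_r$ be the least constant with
\[
\|r(u)-r(\tilde u)\|\le C_r\|u-\tilde u\|\quad\text{for all }u,\tilde u\in\cU.
\]
For $\nu=0$, the function $R_u$ is affine in $w$, and $r(u)$ is the vector in the update formula in the proof of \cite[Theorem 4.3]{PR}.

\begin{lemma}\label{lem:basic}
The gradient of $\Phi$ on $\cU$ is $-r$, and $C_r<\infty$. The function $R_u(t,w)$ is the sum of an affine function of $w$ and $\frac12c_u(t)w_1^2$, where $|c_u(t)|\le C_r$. Its coefficients are bounded and Lipschitz in $t$, uniformly in $u$.
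\end{lemma}

The SQH method \cite[Algorithm 1]{PR} has parameters $\eps_0,\mu>0$, $\lambda>1$ and $\zeta\in(0,1)$; we also allow $\zeta=1$. Starting from $u^0\in\cU$ and $\eps=\eps_0$, it repeats the following steps.
\begin{itemize}
\item[(i)] Choose a measurable $u^+$ with $u^+(t)$ minimizing $H_{u^k}(t,w)+\eps|w-u^k(t)|^2$ over $w\in R_U$, and set $\tau=\|u^+-u^k\|^2$.
\item[(ii)] If $J(u^+)-J(u^k)>-\mu\tau$, reject $u^+$ and replace $\eps$ by $\lambda\eps$. Otherwise, set $u^{k+1}=u^+$ and $\tau_k=\tau$, replace $\eps$ by $\zeta\eps$, and increase $k$.
\end{itemize}
We write $N(\kappa)=1+\min\{k:\tau_k<\kappa\}$ for the iteration count at tolerance $\kappa$. When discussing convergence, we let the method run without stopping. Throughout, we assume that
\begin{equation}\label{eq:mu}
\mu\le\beta_2/4.
\end{equation}
The simulations in \cite{PR} use $\mu=10^{-9}$ and $\beta_2=0.1$.

Dividing $J$, $\eps$ and $\mu$ by $\beta_2$ leaves the iterates unchanged, so in all proofs we take $\beta_2=1$. In sections~\ref{sec:upper} and~\ref{sec:results}, the constants $c,C>0$ may depend on the model, $T$, $R_U$, $\ell$ and the parameters of the method, but not on the data, $\rho$ or $\kappa$.

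\section{Analysis of the reduced cost functional}\label{sec:analysis}

In this section, $G=0$. Write $\omega=(\eta,v)$, and define
\[
Yu=T^{-1/2}\int_0^T\omega(t)\,dt\in\R^2,\qquad \cR=Y(\cU)=[0,\sqrt T\eta_{\max}]\times[0,\sqrt Tv_{\max}].
\]
Every $\omega$ splits orthogonally as $Y^*y+z$, where $y=Yu$, the function $Y^*y=T^{-1/2}y$ is constant, and $z$ has mean zero. When $\alpha=0$, we regard $J$ as a function of $(y,z)$:
\begin{equation}\label{eq:Jyz}
J(y,z)=\tfrac12\|z\|^2+Q(y)+\Phi(0,Y^*y+z),\qquad Q(y)=\tfrac12|y|^2+\beta_1\sqrt T(y_1+y_2).
\end{equation}
We will prescribe $\min_zJ(y,z)$. The idea is that near $S=I=0$, transmission and noise are weak on a logarithmic scale, so a terminal cost placed there nearly sees only $Yu$. The error made at one scale can be corrected at a smaller one.

In the coordinates $\xi=(-\log I,-\log S)$, the generator is $L(w)=L_0(w)+E(\alpha)$, where
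\[
\begin{aligned}
L_0(w)&=(\gamma+\delta+\eta)\partial_1+(\delta+v)\partial_2,\\
E(\alpha)&=(1-\alpha)\beta(I\partial_2-S\partial_1)+\tfrac12\sigma_0^2(1-\alpha)^{2\nu}\chi^2\big(S^2(\partial_1^2+\partial_1)+I^2(\partial_2^2+\partial_2)\big).
\end{aligned}
\]
We multiply the first term of $E$ by a smooth function of $(S,I)$ with compact support which equals $1$ on $\Omega$. This changes nothing for $u\in\cU$. It also defines $\Phi$, and hence \eqref{eq:Jyz}, on the larger set
\[
\mathcal V=\{u:0\le\alpha\le1,\ \|\omega\|\le2D+3\}.
\]
Call a differential operator of order at most two \emph{small} if its coefficients and each of their $\xi$-derivatives are $O(\min(1,S+I))$. The operator $E(\alpha)$ and its $\alpha$-derivatives are small, uniformly in $\alpha$.

Let $U_u(t,s)\varphi(\xi)=\mathbb E[\varphi(\xi_s)\mid\xi_t=\xi]$. Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
U_u(t,s)-U_{\tilde u}(t,s)=\int_t^sU_{\tilde u}(t,t')\big[L(u(t'))-L(\tilde u(t'))\big]U_u(t',s)\,dt'.
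\end{equation}
For operators $B_1,\dots,B_j$ and times $t_1\le\dots\le t_j$, put
\[
\Gamma_u[B_1,\dots,B_j]=\ip{f_0}{U_u(0,t_1)B_1U_u(t_1,t_2)\cdots B_jU_u(t_j,T)K}.
\]
The case $j=0$ is $\Phi(u)$, and $R_u(t_1,w)=-\Gamma_u[L(w)]$. By \eqref{eq:duhamel}, differentiating in a direction $\dot u$ inserts the operator $\dot u(t)\cdot\nabla_wL(u(t))$ at time $t$ and integrates in $t$. In particular, the $j$th derivative of $\Phi$ in $\omega$ is the symmetric multilinear form whose kernel, at ordered times, is $\Gamma_u[\partial_{i_1},\dots,\partial_{i_j}]$.

We now choose the initial density. Let $\bar f$ be any continuous probability density with compact support in $\Omega$, and let $A$ be large. For $n\ge1$, set $h_n=e^{-An}$ and $a_n=(An,An)$. Let $g_n$ be the law whose $\xi$-density is a fixed smooth bump, rescaled to the disc $|\xi-a_n|\le h_n$. Define
\begin{equation}\label{eq:f0}
f_0=\Big(1-\sum_{n\ge1}h_n^5\Big)\bar f+\sum_{n\ge1}h_n^5g_n.
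\end{equation}
In the variables $(S,I)$, the density of $g_n$ is $O(h_n^{-4})$. Hence $f_0$ is continuous on $\overline\Omega$, and tends uniformly to $\bar f$ as $A\to\infty$. For a smooth function $P$ supported in $\{|y|\le D+2\}$, define
\[
K_n[P](\xi)=h_n^{-5}P\Big(T^{-1/2}\big(\xi-a_n-T(\gamma+\delta,\delta)\big)\Big).
\]
We write $\|P\|_j$ for the $W^{j,\infty}$ norm.

\begin{lemma}\label{lem:scale}
Fix $A$ sufficiently large and let $K=K_n[P]$. For $0\le j\le44$,
\[
\big|\Gamma_u[\partial_{i_1},\dots,\partial_{i_j}]-T^{-j/2}\partial_{i_1}\cdots\partial_{i_j}P(Yu)\big|\le Ch_n\|P\|_{j+2}.
\]
If $j\le2$, each $B_i$ is $\partial_1$, $\partial_2$ or small, and at least one is small, then $|\Gamma_u[B_1,\dots,B_j]|\le Ch_n\|P\|_4$. The constants are independent of $n$, $P$, $u\in\mathcal V$ and the times.
\end{lemma}

\begin{proposition}[Exact realization]\label{prop:real}
Let $f_0$ be given by \eqref{eq:f0}, and let $W\in C^\infty(\R^2)$. For every large $n$, there is $K\in C^4(\overline\Omega)$ for which $\Phi(u)=P(Yu)+\cE(u)$, with the following properties as $n\to\infty$.
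\begin{itemize}
\item[(a)] $P\to W-Q$ in $C^2(\cR)$.
\item[(b)] The quantities $\sup_{\cU}\|\nabla\cE\|_{L^\infty}$, $\sup|c_u|$, the Lipschitz constant of $\nabla\cE$ on $\cU$, and the $C^2$ norm of $\cE$ on $\mathcal V\cap\{\alpha=0\}$ all tend to zero.
\item[(c)] For each $y\in\cR$, we have $\min_{\|z\|\le D+1}J(y,z)=W(y)$. The minimizer $Z(y)$ is unique, and $Z\to0$ in $C^1(\cR)$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix a smooth kernel supported in the unit disc, with integral one and vanishing moments of orders $1,\dots,44$. Let $M_l$ be convolution with this kernel at scale $h_l^{1/4}$. Given $P\in W^{44,\infty}$ supported in $B=\{|y|\le D+1\}$, put $P_n=M_nP$, and $P_l=(M_l-M_{l-1})P$ for $l>n$. Then $P=\sum_{l\ge n}P_l$, and
\[
\|P_l\|_{j+2}\le Ch_l^{-1/2}\|P\|_j\quad(l\ge n,\ j\le44),\qquad \|P_l\|_4\le Ch_l^{10}\|P\|_{44}\quad(l>n).
\]
In the variables $(S,I)$, the $C^4$ norm of $K_l[P_l]$ is at most $Ch_l^{-9}\|P_l\|_4$. Therefore
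\[
K=\sum_{l\ge n}K_l[P_l]
\]
converges in $C^4(\overline\Omega)$. For this $K$, set $\cE_P=\Phi-P\circ Y$, which is linear in $P$. Summing lemma~\ref{lem:scale} over $l$ gives, on $\mathcal V\cap\{\alpha=0\}$,
\begin{equation}\label{eq:Ebounds}
\sup|\cE_P|\le Ch_n^{1/2}\|P\|_0,\qquad \|\cE_P\|_{C^{44}}\le Ch_n^{1/2}\|P\|_{44}.
\end{equation}
The remaining quantities in (b) are also $O(h_n^{1/2}\|P\|_{44})$. Indeed, the $\alpha$-component of $\nabla\Phi$ is $\Gamma_u[E'(\alpha)]$, and $c_u=-\Gamma_u[E'']$. The derivative of $\nabla\Phi$ along a segment in $\cU$ consists of multiplication by $-c_u$ in the first component and an integral operator with kernels $\Gamma_u[B_1,B_2]$, where $B_i\in\{\partial_1,\partial_2,E'\}$. Lemma~\ref{lem:scale} covers all of these terms.

It remains to choose $P$. Take $\psi_0\in C_c^\infty(B)$ equal to $1$ near $\cR$, and let $\mathcal B$ be the set of $P$ supported in $B$ with $\|P\|_{44}\le\|\psi_0(W-Q)\|_{44}+1$. This set is complete in the supremum norm. For $P\in\mathcal B$ and $y\in B$, define
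\[
e_P(y)=\min_{\|z\|\le D+1}\big[\tfrac12\|z\|^2+\cE_P(y,z)\big].
\]
For large $n$, the function in brackets is strongly convex in $z$, and its minimizer $Z(y)$ is the solution of $z=-\nabla_z\cE_P(y,z)$. By \eqref{eq:Ebounds} and the implicit function theorem, $\|Z\|_{C^{43}}=O(h_n^{1/2})$. Since $\nabla e_P(y)=\nabla_y\cE_P(y,Z(y))$, we also have $\|e_P\|_{C^{44}}=O(h_n^{1/2})$. Thus the map
\[
P\mapsto\psi_0(W-Q-e_P)
\]
sends $\mathcal B$ into itself. It is a contraction in the supremum norm, because
\[
|e_P-e_{\tilde P}|\le\sup|\cE_{P-\tilde P}|\le Ch_n^{1/2}\|P-\tilde P\|_0.
\]
Its fixed point satisfies $Q+P+e_P=W$ on $\cR$. This proves (a) and (c).
\end{proof}

For these costs, the SQH method follows projected gradient descent on $W$. We write $\Pi$ for projection onto the relevant box, and set
\[
s_k=\frac1{1+2\eps_0\zeta^k}\in[s_0,1],\qquad \bar y_0=0,\qquad \bar y_{k+1}=\Pi\big(\bar y_k-s_k\nabla W(\bar y_k)\big)\in\cR.
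\]

\begin{corollary}\label{cor:transfer}
In proposition~\ref{prop:real}, suppose that $\|\nabla^2W\|\le1$ on $\cR$. Then
\[
C_r\le\sup_{\cR}\|\mathrm{Id}-\nabla^2W\|+o(1).
\]
For large $n$, the SQH method started at $u^0=0$ rejects no step, and satisfies
\begin{equation}\label{eq:pg}
\alpha^k=0,\qquad\omega^{k+1}=\Pi\big(\omega^k-s_k\nabla_\omega J(u^k)\big)\qquad\text{for all }k.
\end{equation}
For each fixed $k$, we have $\omega^k\to Y^*\bar y_k$ uniformly on $[0,T]$ as $n\to\infty$.
\end{corollary}

\begin{proof}
The bound on $C_r$ follows from (a), (b) and $\|Y\|=1$. The minimization in step (i) separates into its three components. By (b), $|\partial_{w_1}R_u|<\beta_1$ for large $n$, so $\alpha^k=0$ forces the next value of $\alpha$ to be zero. The other two components give the projected step in \eqref{eq:pg}, with step size $s=1/(1+2\eps)$. Here
\[
\nabla_\omega J=z+Y^*\nabla(Q+P)(y)+\nabla_\omega\cE,
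\]
which has Lipschitz constant at most $1+o(1)\le\frac32$. The projected step thus lowers $J$ by at least $(\frac1s-\frac34)\tau\ge\frac14\tau$, and is accepted by \eqref{eq:mu}. The last assertion follows by induction on $k$ from the displayed formula, (a) and (b).
\end{proof}

\section{Convergence of the computational method}\label{sec:upper}

We next prove upper bounds for arbitrary data. Define
\[
\Lambda(\rho,\kappa)=\begin{cases}\dfrac{\log\big(1+(1-\rho)\kappa^{-1/2}\big)}{1-\rho},&\rho<1,\\[2ex] \kappa^{-1/2}+(\rho-1)\kappa^{-1},&\rho\ge1.\end{cases}
\]

\begin{theorem}\label{thm:upper}
Suppose that $C_r\le\rho\beta_2$ with $0\le\rho\le2$, and let $0<\kappa\le1$. For every $u^0\in\cU$, we have $N(\kappa)\le C\Lambda(\rho,\kappa)$, and the same bound holds for the number of rejected steps before stopping. If $\rho<1$, or if $\rho=1$ and $\nu=0$, the iterates converge in $L^2$ to a minimizer of $J$.
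\end{theorem}

\begin{proof}
For $w\in\cU$, set
\[
\mathcal M(w)=\int_0^T\big[H_{u^k}(t,w(t))-H_{u^k}(t,u^k(t))\big]dt+\eps\|w-u^k\|^2.
\]
By lemma~\ref{lem:basic} and Taylor's formula,
\begin{equation}\label{eq:model}
\big|J(w)-J(u^k)-\mathcal M(w)+\eps\|w-u^k\|^2\big|\le\rho\|w-u^k\|^2\le2\|w-u^k\|^2.
\end{equation}
The trial control minimizes $\mathcal M$, and $\mathcal M(u^k)=0$. It is therefore accepted whenever $\eps\ge\mu+2$, so always $\eps\le\bar\eps=\max\{\eps_0,\lambda(\mu+2)\}$. After $k$ acceptances and $j$ rejections, $\eps=\eps_0\zeta^k\lambda^j$, so $j\le C(k+1)$.

Put $\bar L=\bar\eps+2$. Applying \eqref{eq:model} to both sides of $\mathcal M(u^{k+1})\le\mathcal M(w)$ gives
\begin{equation}\label{eq:three}
J(u^{k+1})\le J(w)+\bar L\|w-u^k\|^2+2\tau_k\qquad\text{for all }w\in\cU.
\end{equation}
Let $\Delta_k=J(u^k)-\inf J$. By \eqref{eq:three} and monotonicity, $\Delta_k\le2\bar LD^2$ for $k\ge1$. Now take $w=u^k+\theta(\bar u-u^k)$ with $\bar u\in\cU$ and $\theta\in[0,1]$. Since $J-\frac{1-\rho}2\|\cdot\|^2$ is convex and $\mu\tau_k\le\Delta_k-\Delta_{k+1}$, we obtain
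\begin{equation}\label{eq:recursion}
\Big(1+\frac2\mu\Big)(\Delta_k-\Delta_{k+1})\ge\theta\big(J(u^k)-J(\bar u)\big)+\Big(\frac{1-\rho}2\theta(1-\theta)-\bar L\theta^2\Big)\|\bar u-u^k\|^2.
\end{equation}
Let $\bar u$ run through a minimizing sequence, and set $\Delta_*=\frac12(\rho-1)_+D^2$. The choice $\theta=(\Delta_k-\Delta_*)_+/(2\bar LD^2)$ gives $\Delta_k-\Delta_{k+1}\ge c(\Delta_k-\Delta_*)_+^2$ for $k\ge1$, and hence
\[
\Delta_k\le\Delta_*+C/k.
\]
If $\rho<1$, the choice $\theta=(1-\rho)/(4\bar L)$ makes the last term of \eqref{eq:recursion} nonnegative, so that also $\Delta_{k+1}\le(1-c(1-\rho))\Delta_k$.

Suppose that $N(\kappa)>3n$ with $n\ge1$. Summing the decrease over $2n\le k<3n$ gives $\mu\kappa n\le\Delta_{2n}$. For $\rho\ge1$, this yields $\kappa n\le C(\rho-1+1/n)$, so $n\le C\Lambda$. For $\rho<1$, it yields $\kappa n^2\le Ce^{-c(1-\rho)n}$. Then $x=(1-\rho)n$ satisfies
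\[
e^{cx/2}-1\le\tfrac c2xe^{cx/2}\le C(1-\rho)\kappa^{-1/2},
\]
and again $n\le C\Lambda$. Since $\Lambda\ge\log2$, the bound on $N(\kappa)$ follows.

For $\rho<1$, the functional $J$ is continuous and strongly convex, so $\Delta_k\to0$ implies convergence to its minimizer. Finally, let $\rho=1$ and $\nu=0$. As in \cite{PR}, the update is the map
\[
u\mapsto\Pi\Big(\frac{r(u)-\beta_1\mathbf 1+2\eps u}{1+2\eps}\Big),\qquad\mathbf 1=(1,1,1).
\]
These maps are nonexpansive, and for every $\eps$ their fixed points are the minimizers of the convex functional $J$. The update can also be written as
\[
u^{k+1}=\Pi\big(r(u^k)-\beta_1\mathbf 1+2\eps(u^k-u^{k+1})\big).
\]
By lemma~\ref{lem:basic}, $r(\cU)$ is relatively compact in $L^2$. As $\tau_k\to0$ and $\eps\le\bar\eps$, a subsequence of $u^k$ converges to a fixed point. The distance to this point is nonincreasing, so the whole sequence converges.
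\end{proof}

\section{Results}\label{sec:results}

Let $\mathcal N(\rho,\kappa)$ be the supremum of $N(\kappa)$ over all runs from $u^0=0$ and all data with $C_r\le\rho\beta_2$. The following theorems concern the model \eqref{eq:SIR}, with either value of $\nu$, under assumption \eqref{eq:mu}.

\begin{theorem}\label{thm:count}
There are $c,C,\kappa_0>0$ such that, for $\frac12\le\rho\le2$ and $0<\kappa\le\kappa_0$,
\[
c\,\Lambda(\min\{\rho,1\},\kappa)+\frac{c\,(\rho-1)_+}{\kappa\log^2(1/\kappa)}\le\mathcal N(\rho,\kappa)\le C\Lambda(\rho,\kappa).
\]
The lower bound holds with $G=0$ and the fixed density \eqref{eq:f0}.
\end{theorem}

\begin{theorem}\label{thm:circle}
Let $\rho>1$, let $G=0$, and let $f_0$ be given by \eqref{eq:f0}. There is $K\in C^4(\overline\Omega)$ with $C_r\le\rho\beta_2$ for which the SQH method started at $u^0=0$ accepts every step and satisfies $J(u^k)\to\min J$, but the iterates do not converge weakly in $L^2$. Their strong accumulation points form a simple closed curve of minimizers of $J$.
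\end{theorem}

The upper bound is theorem~\ref{thm:upper}. We obtain the remaining claims by applying corollary~\ref{cor:transfer} to three choices of $W$. Let $y_*$ be the center of $\cR$. Note that if the first $m$ steps of $\bar y_k$ are longer than $\sqrt\kappa$, then $N(\kappa)>m$ for large $n$. The first two scenarios together prove theorem~\ref{thm:count}, and the third proves theorem~\ref{thm:circle}.

\medskip\noindent{\bf Scenario 1: a shallow bowl.} Take $W=\frac a2|y-y_*|^2$ with $a=(1-\rho)_++C_1\sqrt\kappa$. For small $\kappa_0$, we have $a\le\frac34$. Since $\|\mathrm{Id}-\nabla^2W\|=1-a<\rho$, we get $C_r\le\rho$ for large $n$. The points $\bar y_k$ move along the segment from $0$ to $y_*$, and
\[
|\bar y_{k+1}-\bar y_k|\ge as_0|y_*|(1-a)^k\ge c_1ae^{-2ak},\qquad c_1=s_0|y_*|.
\]
Choose $C_1=e/c_1$, and write $x=(1-\rho)_+\kappa^{-1/2}$. Then
\[
\mathcal N(\rho,\kappa)\ge\frac1{2a}\log\frac{c_1a}{\sqrt\kappa}=\frac{\log(e+c_1x)}{2\sqrt\kappa\,(x+C_1)}\ge c\,\Lambda(\min\{\rho,1\},\kappa).
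\]

\medskip\noindent{\bf Scenario 2: a labyrinth.} Now let $1<\rho\le2$. We lead the iterates along a long curve whose distant parts are well separated.

\begin{lemma}\label{lem:curve}
There is an absolute constant $C_0\ge3$ with the following property. For every real $m\ge C_0$, there is a unit speed $C^{1,1}$ curve $\Upsilon$ in $[0,m]^2$, of length at least $m^2/(C_0\log^2m)$, such that $\Upsilon(0)=0$, $|\Upsilon''|\le4$, and
\[
|\Upsilon(t)-\Upsilon(t')|\ge C_0^{-1}\min\{|t-t'|,|t-t'|^{1/2}\}.
\]
\end{lemma}

We use Whitney's extension theorem in the following form \cite{W34,Gl}. Suppose that finitely many $(y_k,W_k,g_k)\in\R^2\times\R\times\R^2$ satisfy
\begin{equation}\label{eq:whitney}
|g_j-g_k|\le M|y_j-y_k|,\qquad|W_j-W_k-g_k\cdot(y_j-y_k)|\le M|y_j-y_k|^2
\end{equation}
for all $j,k$. Then there is $W\in C^1(\R^2)$ with $W(y_k)=W_k$ and $\nabla W(y_k)=g_k$, whose gradient has Lipschitz constant at most an absolute multiple of $M$.

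Set $a=c_2(\rho-1)$, where $c_2\le1$ is chosen below. Let $h=2C_0\sqrt\kappa/(as_0)$, and let $mh$ be the shorter side of $\cR$. If $m<C_0$, then $(\rho-1)/\kappa\le C\kappa^{-1/2}$, and scenario 1 already gives the required bound. Otherwise, take $\Upsilon$ from lemma~\ref{lem:curve}. For as long as the curve allows, define
\[
t_0=0,\quad t_{k+1}=t_k+as_k,\quad y_k=h\Upsilon(t_k)\in\cR,\quad W_k=-ah^2t_k,\quad g_k=-\frac{y_{k+1}-y_k}{s_k}.
\]
Thus $g_k=-ah\,b_k$, where $b_k$ is the mean of $\Upsilon'$ on $[t_k,t_{k+1}]$.

Fix $j\ne k$, and put $d=|t_j-t_k|\ge as_0$. For $t$ between $t_k$ and $t_j$, we have $|\Upsilon'(t)-b_k|\le C\min\{1,d\}$. Likewise $|b_j-b_k|\le C\min\{1,d\}$. Since $|\Upsilon'|=1$,
\[
|W_j-W_k-g_k\cdot(y_j-y_k)|=ah^2\Big|\int_{t_k}^{t_j}(\Upsilon'-b_k)\cdot\Upsilon'\,dt\Big|\le Cah^2\min\{d,d^2\}.
\]
On the other hand, $|y_j-y_k|\ge C_0^{-1}h\min\{d,\sqrt d\}$. Hence \eqref{eq:whitney} holds with $M=Ca$, where $C$ does not depend on $c_2$. We choose $c_2$ so that the gradient of the extension has Lipschitz constant at most $(\rho-1)/2$.

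For this extension, $\bar y_k=y_k$. Each step has length at least $C_0^{-1}has_0=2\sqrt\kappa$, and the number of steps is at least
\[
\frac{c\,m^2}{a\log^2m}\ge\frac{c\,(\rho-1)}{\kappa\log^2(1/\kappa)}.
\]
Mollifying $W$ at a sufficiently small scale preserves the Lipschitz bound, and keeps these finitely many steps longer than $\sqrt\kappa$. Corollary~\ref{cor:transfer} now applies, with $C_r\le\frac{1+\rho}2+o(1)\le\rho$. This completes the proof of theorem~\ref{thm:count}.\qed

\medskip\noindent{\bf Scenario 3: a spiral valley.} Let $d_0$ be one fifth of the shorter side of $\cR$. Put $d(y)=|y-y_*|/d_0-1$, and let $\theta$ be the polar angle about $y_*$. Choose a smooth $\psi:\R\to[0,1]$ with $\psi=1$ on $(-\infty,\frac1{10}]$, $\psi=0$ on $[\frac12,\infty)$ and $|\psi'|\le3$. Define
\[
W=a\,e^{-1/d}\big(2+\psi(d)\sin(\theta+d^{-2})\big)\quad\text{for }d>0,\qquad W=0\quad\text{for }d\le0.
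\]
Both $W$ and $V=\sqrt W$ are smooth. Choose $a>0$ so small that, on $\cR$,
\[
\|\nabla^2W\|\le\min\{1,\tfrac12(\rho-1)\},\qquad|\nabla V|\le\tfrac18,\qquad|\nabla W|<\tfrac14d_0.
\]
There is no critical point with $d>0$. Indeed, if $\partial_\theta W=0$, then $\psi\cos(\theta+d^{-2})=0$, and so $\partial_dW\ge ae^{-1/d}(d^{-2}-|\psi'|)>0$.

Apply proposition~\ref{prop:real} and corollary~\ref{cor:transfer} with $n$ large, so that $C_r\le\rho$ and every step is accepted. Write $\omega^k=Y^*y_k+z_k$ and $\hat z=z-Z(y)$. By proposition~\ref{prop:real}, $J(y,z)=W(y)+\Xi(y,z)$, where $\Xi$ and its gradient vanish on $\{\hat z=0\}$, and
\begin{equation}\label{eq:Xi}
0\le\Xi\le\|\hat z\|^2,\qquad|\nabla_y\Xi|\le\tfrac14\|\hat z\|,\qquad\|\nabla_z\Xi-\hat z\|\le\tfrac14\|\hat z\|,\qquad\operatorname{Lip}(Z)\le\tfrac14.
\end{equation}

We first show that the constraints become inactive. Fix $\omega_0>0$ such that $Y^*y+z$ is admissible whenever $d(y)\le\frac54$ and $\|z\|_{L^\infty}\le\omega_0$. While $d\ge1$, the points $\bar y_k$ move radially toward $y_*$, with steps bounded below and shorter than $d_0/4$. Hence there is $k_0$, independent of $n$, with $\frac34<d(\bar y_{k_0})<1$. For large $n$, it follows that
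\begin{equation}\label{eq:inv}
J(u^k)<2a/e,\qquad\|z_k\|_{L^\infty}\le\omega_0,\qquad\|\hat z_k\|\le\tfrac12V(y_k),\qquad V(y_k)>0
\end{equation}
for $k=k_0$. Suppose that \eqref{eq:inv} holds at some $k$. Since $W\le J$, and $W\ge2a/e$ for $d\ge1$, we have $d(y_k)<1$. For large $n$, independently of $k$, the unprojected step changes $y$ by less than $d_0/4$. It replaces $z_k$ by $(1-s_k)z_k-s_k\nabla_z\cE$, whose supremum norm is at most $\omega_0$ by proposition~\ref{prop:real}(b). Thus the projection in \eqref{eq:pg} is inactive. From \eqref{eq:Xi} and $|\nabla W|\le V/4$, we obtain
\begin{equation}\label{eq:step}
|y_{k+1}-y_k|\le\tfrac12s_kV(y_k),\qquad V(y_{k+1})\ge(1-\tfrac1{16}s_k)V(y_k)>0,
\end{equation}
and
\[
\|\hat z_{k+1}\|\le(1-\tfrac34s_k)\|\hat z_k\|+\tfrac14|y_{k+1}-y_k|\le\tfrac12(1-\tfrac12s_k)V(y_k)\le\tfrac12V(y_{k+1}).
\]
As $J$ decreases, \eqref{eq:inv} holds for all $k\ge k_0$. In particular,
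\begin{equation}\label{eq:almostmono}
W(y_j)\le J(u^j)\le J(u^i)\le\tfrac54W(y_i)\qquad\text{for }j\ge i\ge k_0.
\end{equation}

Since $\tau_k\to0$ and $s_k\ge s_0$, the gradient $\nabla_\omega J(u^k)$ tends to zero. By \eqref{eq:Xi}, $\hat z_k\to0$ and $\nabla W(y_k)\to0$. Hence $d(y_k)\to0$ through positive values, and $x_k=d(y_k)^{-2}\to\infty$. By \eqref{eq:step}, $|y_{k+1}-y_k|=O(e^{-\sqrt{x_k}/2})$. Therefore $x_{k+1}-x_k\to0$, and the angles of the $y_k$ can be chosen as real numbers $\theta_k$ with $\theta_{k+1}-\theta_k\to0$.

We claim that $\theta_k$ is unbounded. Suppose instead that $|\theta_k|\le\Theta$. For large $x$, let $i_0$ be the last index with $x_{i_0}\le x$, and let $i_1$ be the first later index with $x_{i_1}\ge x+2\Theta+6\pi$. Between these indices, $1/d(y_k)=\sqrt x+o(1)$ as $x\to\infty$. Meanwhile, the phase $\theta_k+x_k$ gains at least $6\pi$ in steps of size $o(1)$. There are thus $i<j$ in this range at which its sine is $-1+o(1)$ and $1-o(1)$ respectively. Then $W(y_j)/W(y_i)=3+o(1)$, contradicting \eqref{eq:almostmono}.

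It follows that $y_k=Yu^k$ accumulates at every point of the circle $\{d=0\}$, so $u^k$ has no weak limit. The strong accumulation points of $u^k$ are exactly the controls $(0,Y^*y+Z(y))$ with $d(y)=0$. Finally, $J\ge0$ on $\cU$. Indeed, $J=W+\Xi\ge0$ when $\alpha=0$, and the $\alpha$-component of $\nabla J$ is positive by proposition~\ref{prop:real}(b). Since $J(u^k)\to0$, these controls are minimizers. This proves theorem~\ref{thm:circle}.\qed

\begin{remark}\label{rem:final}
\emph{All three scenarios also apply with $\eps=0$ throughout, which is the undamped forward-backward sweep. Moreover, the iterates in the examples have arbitrarily small variation in time. The time derivative of $\Gamma_u[\partial_i]$ is $\Gamma_u[B]$ for the small operator $B=E\partial_i-\partial_iE$. By lemma~\ref{lem:scale}, the last two components of $r(u)$ therefore have Lipschitz constant $o(1)$ in $t$ as $n\to\infty$. By \eqref{eq:pg}, the same bound holds for every iterate.}
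\end{remark}

\section{Conclusions \& Future Work}\label{sec:conclusion}

We have shown that, for the model \eqref{eq:SIR}, the condition $C_r<\beta_2$ of \cite{PR} cannot be relaxed to $C_r\le\rho\beta_2$ for any $\rho>1$. Beyond the threshold, the total vaccination effort proposed by the method may oscillate forever, and the exponent in the elementary bound $O(1/\kappa)$ cannot be improved. At the threshold, the worst-case count has exact order $\kappa^{-1/2}$.

These are worst-case statements, and they do not indicate that the simulations in \cite{PR} are inaccurate. Our terminal costs are concentrated on rare states with small $S$ and $I$. We control their constant $C_r$, but not their supremum norm. The construction also uses the absence of births and the vanishing of the noise near the origin. We leave open the corresponding questions with births or uniformly elliptic noise, and convergence of the iterates when $\rho=1$ and $\nu=1$. We also do not know whether the factor $\log^2(1/\kappa)$, which comes from lemma~\ref{lem:curve}, can be removed from theorem~\ref{thm:count}.

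\section*{Appendix: Proofs of the Lemmas}

We work in the coordinates $\xi$ of section~\ref{sec:analysis}. Apart from the term $\omega(t)$, which does not depend on $\xi$, the drift and noise coefficients are bounded together with all their $\xi$-derivatives. The derivatives of the stochastic flow solve linear equations with bounded coefficients, and have bounded moments of every order \cite[Ch.~4]{Kunita}. The increment $\xi_s-\xi_t$ has bounded exponential moments of every order. These bounds are uniform in the starting point and in $u\in\mathcal V$. For $j,q\ge0$, define
\[
|\varphi|_{j,q}=\sup_\xi e^{q|\xi-a_n|}\max_{|i|\le j}|\partial^i\varphi(\xi)|.
\]
The chain rule and the Cauchy-Schwarz inequality give, with $C$ independent of $n$,
\begin{equation}\label{eq:A1}
|U_u(t,s)\varphi|_{j,q}\le C|\varphi|_{j,q}.
\end{equation}

\begin{proof}[Proof of lemma~\ref{lem:basic}]
Extend $K$ and $G$ to compactly supported functions of $(S,I)$ with the same regularity. They then have four bounded $\xi$-derivatives. By \eqref{eq:A1} with $q=0$, so does $p_u$, uniformly in $u$. By \eqref{eq:duhamel},
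\[
|p_u(t)-p_{\tilde u}(t)|_{2,0}\le C\|u-\tilde u\|_{L^1},\qquad|\ip{f_u(t)-f_{\tilde u}(t)}{\varphi}|\le C|\varphi|_{2,0}\|u-\tilde u\|_{L^1}.
\]
The form of $R_u$ follows from that of $L(w)$. Each of its coefficients is $\ip{f_u}{Bp_u}$ for a fixed operator $B$ of order at most two. Such a coefficient is bounded, and is Lipschitz in $u$ from $L^1$ to $L^\infty$, so $C_r<\infty$. Its time derivative $\ip{f_u}{(LB-BL)p_u-BG}$ is bounded as well. Moreover,
\[
\Phi(u)-\Phi(\tilde u)=\int_0^T\ip{f_{\tilde u}}{[L(u)-L(\tilde u)]p_u}\,dt=-\ip{r(\tilde u)}{u-\tilde u}+O(\|u-\tilde u\|^2).
\]
To bound $c_u(t)$, change $\alpha$ by $\pm\alpha_{\max}/2$ on an interval of length $h$ containing $t$, choosing the sign pointwise to keep the control admissible. On this interval, the first component of $r$ changes by $\pm c_u(t)\alpha_{\max}/2+O(h)$. Letting $h\to0$ gives $|c_u(t)|\le C_r$.
\end{proof}

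\begin{proof}[Proof of lemma~\ref{lem:scale}]
Let $U^0_u$ be the propagator for $L_0$. It is a translation, and also satisfies \eqref{eq:A1}. Since $S+I\le2h_ne^{|\xi-a_n|}$, every small operator $B$ satisfies the first of the bounds
\begin{equation}\label{eq:A2}
|B\varphi|_{j,q}\le Ch_n|\varphi|_{j+2,q+1},\qquad|(U_u-U_u^0)\varphi|_{j,q}\le Ch_n|\varphi|_{j+2,q+1}.
\end{equation}
The second follows from the first by Duhamel's formula. Next, from \eqref{eq:f0},
\begin{equation}\label{eq:A3}
|\ip{f_0}{\varphi}|\le C\Big(h_n^6+\sum_{l\ge1}h_l^5e^{-6A|l-n|}\Big)|\varphi|_{0,6}\le Ch_n^5|\varphi|_{0,6}.
\end{equation}
Finally, $K_n[P]$ is supported within a fixed distance of $a_n$, so $|K_n[P]|_{j,q}\le Ch_n^{-5}\|P\|_j$. Combining this with \eqref{eq:A1}--\eqref{eq:A3} proves the second assertion.

For the first assertion, replace the factors $U_u$ by $U_u^0$ one at a time. The same estimates bound the total error by $Ch_n\|P\|_{j+2}$. Translations commute with derivatives, so what remains is
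\[
h_n^{-5}T^{-j/2}\Big\langle f_0,\ (\partial_{i_1}\cdots\partial_{i_j}P)\big(Yu+T^{-1/2}(\xi-a_n)\big)\Big\rangle.
\]
The integrand vanishes unless $|\xi-a_n|\le\sqrt T(3D+5)$. For large $A$, only the term $h_n^5g_n$ of $f_0$ meets this disc. On its support, $|\xi-a_n|\le h_n$. The expression therefore differs from $T^{-j/2}\partial_{i_1}\cdots\partial_{i_j}P(Yu)$ by at most $Ch_n\|P\|_{j+1}$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:curve}]
We construct nearest-neighbor lattice paths $z_0,\dots,z_n$, contained in a rectangle $[0,p]\times[0,q]$ and running from $(0,0)$ to $(p,q)$, such that
\begin{equation}\label{eq:lattice}
|i-j|\le|z_i-z_j|_1^2\qquad\text{for all }i,j.
\end{equation}
Begin with one horizontal edge. Given such a path, let $g$ be the least positive integer with $g^2\ge3n+2g$. Place three copies of its rectangle in a horizontal row, separated by gaps of width $g$, and reflect the middle copy from top to bottom. Join the copies by two horizontal segments, the first at height $q$ and the second at height $0$. The resulting path joins opposite corners of its rectangle, and has $3n+2g$ edges.

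To verify \eqref{eq:lattice}, consider the part of the new path between two vertices. If it contains a whole joining segment, their distance is at least $g$, while $|i-j|\le3n+2g\le g^2$. Otherwise, it consists of a part of one copy and parts of the adjacent joining segments, some of which may be empty. Each piece satisfies \eqref{eq:lattice}. The segments point outward from corners of that copy's rectangle, so the $\ell^1$ displacements of the pieces add. This proves \eqref{eq:lattice}.

Now interchange the two coordinates and repeat. Since $g\le C\sqrt n$, the number of edges after $l$ rounds lies between $3^l$ and $C3^l$. In two rounds, each side of the rectangle is tripled and then increased by at most $C3^{l/2}$. Both sides are therefore at most $C(l+1)3^{l/2}$. Taking the largest $l$ for which this bound is at most $m$, we obtain at least $cm^2/\log^2m$ edges.

Replace each corner by a quarter circle of radius $\frac14$, and parametrize by arclength to obtain $\Upsilon$. This keeps at least half of the length. The separation estimate follows from \eqref{eq:lattice} when $|t-t'|$ exceeds an absolute constant. Shorter arcs lie in translates of finitely many compact embedded $C^1$ curves, for each of which the arclength parametrization is bi-Lipschitz.
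\end{proof}

\end{document}
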